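\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremr}{Theorems 1$'$ and 2$'$}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Arkin--Slastnikov Criterion for
Threshold Strategies in Optimal Stopping of One-Dimensional Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract:}
Consider discounted optimal stopping of a regular one-dimensional
diffusion, and suppose that stopping above a level $p$ is the best
threshold strategy from every interior point. The criterion of Arkin and
Slastnikov says that this strategy is optimal over all stopping times
exactly when the payoff is excessive, above $p$, for the process absorbed
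at $p$. We derive the criterion from the strong Markov property and one
pathwise inequality, with no stochastic calculus and no description of
excessive functions. The payoff need only be Borel. If the left endpoint is
accessible, the criterion requires a bound on the payoff there, which the
original proof uses tacitly. We show that this bound is necessary.
\end{quote}

\section{Introduction}

Let $X_t$, $t\ge0$, be a regular diffusion on an interval $D$ with
endpoints $l<r$, and let $\I=(l,r)$. Given a Borel payoff
$g:D\to\mathbb{R}$ and a discount rate $\rho>0$, consider the problem
\begin{equation}\label{problem}
U(x)=\sup_\tau \E^x Z_\tau,\qquad
Z_\tau=e^{-\rho\tau}g(X_\tau)\one_{\{\tau<\infty\}},\qquad x\in\I,
\end{equation}
where $\tau$ runs over stopping times with values in $[0,\infty]$.

The simplest candidates for a solution are the threshold times
$\tau_p=\inf\{t\ge0: X_t\ge p\}$. Finding the best of them amounts to
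maximizing $h=g/\psi$, where $\psi$ is the increasing fundamental solution
of the diffusion. The harder question is whether the best threshold time is
also best among all stopping times. Arkin and Slastnikov
\cite[Theorem~3]{AS} answer it: this is so if and only if $g$ is
$\rho$-excessive for the process started above $p$ and absorbed at $p$.

Their proof pastes $h(p)\psi$ and $g$ together at $p$ and checks that the
result is excessive. The check rests on a theorem of Lamberton and Zervos
\cite{LZ}, which describes excessive functions as differences of convex
functions satisfying a distributional inequality. Related results follow
the same plan with other tools. The It\^o--Tanaka formula is used in
\cite{AS13,ASreal} for payoffs that are smooth above the threshold. Crocce
and Mordecki \cite{CM} use the Riesz representation, under a regularity
condition on the payoff. One can also paste by means of the description of
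excessive functions through generalized concavity \cite{DK}. The study of
threshold strategies is continued in \cite{AS17,A20,AS21}; we have not had
access to the full texts of these three papers.

A different method, due to Beibel and Lerche \cite{BL97,BL01}, compares
$Z_\tau$ with a multiple of the supermartingale $e^{-\rho t}\psi(X_t)$; see
also \cite{CI} and \cite[Lemma~3.1]{K}. If $h$ has a nonnegative maximum at
$p$, this settles all initial points $x\le p$ at once. As noted in the
introduction of \cite{LZ}, the maximum condition by itself does not settle
the points $x>p$.

Our observation is that the same comparison also does the work for $x>p$.
The gap between $h(p)e^{-\rho t}\psi(X_t)$ and the discounted payoff is
nonnegative and vanishes at the hitting time $T_p$. Consequently $\tau\wedge
T_p$ is at least as good as $\tau$, and times of the form $\tau\wedge T_p$
are exactly those controlled by the excessivity hypothesis. This is an
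instance of the classical principle that nothing is lost by stopping on
entry to the stopping set (see \cite[Ch.~I]{PS}), but here it is a one-line
pathwise inequality. Nothing has to be pasted, and no derivative, generator
or local time appears.

Section~2 constructs $\psi$ and proves the one inequality we need about it.
Section~3 proves the criteria for optimality over threshold times and over
all stopping times, that is, Theorems 2 and 3 of \cite{AS}, and their mirror
images. Section~4 discusses a condition at an accessible left endpoint,
which is not displayed in \cite{AS} but cannot be omitted.

\section{One-dimensional diffusions. Hitting times}

We assume only that $X$ is a time-homogeneous strong Markov process with
continuous paths in $D$, and that it is regular: for $x,y\in\I$, the time
$T_y=\inf\{t\ge0:X_t=y\}$ is finite with positive $\mathbf{P}^x$-probability.
This includes the diffusions of \cite{AS}. An endpoint that cannot be
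reached from $\I$ plays no part in \eqref{problem}, and we delete it from
$D$. Thus $\E^xe^{-\rho T_y}>0$ for all $x\in\I$ and $y\in D$. The
endpoints that remain may be absorbing or reflecting.

We recall the classical construction of $\psi$ \cite{IM,BS}. If $y$ lies
between $x$ and $z$, path continuity and the strong Markov property give
\[
\E^xe^{-\rho T_z}=\E^xe^{-\rho T_y}\;\E^ye^{-\rho T_z}.
\]
Fix $o\in\I$. Put $\psi(x)=\E^xe^{-\rho T_o}$ for $x\le o$ and
$\psi(x)=1/\E^oe^{-\rho T_x}$ for $x\ge o$. Then
\begin{equation}\label{psi}
\psi(x)=\psi(b)\,\E^xe^{-\rho T_b}\qquad\text{for } x\le b \text{ in } D.
\end{equation}
The function $\psi$ is finite, nondecreasing, and positive except possibly
at $l$. Formula \eqref{psi} determines it up to a constant factor, so on
$\I$ it is the function $\psi$ of \cite{AS}. Write
\[
M_\tau=e^{-\rho\tau}\psi(X_\tau)\one_{\{\tau<\infty\}}.
\]
The next fact is well known; we prove it to keep the argument
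self-contained.

\begin{lemma}\label{super}
For $x\in\I$ and stopping times $\sigma\le\tau$,
\[
\E^xM_\tau\le\E^xM_\sigma\le\psi(x).
\]
\end{lemma}

\begin{proof}
Let $b\in D$. By \eqref{psi}, $\psi(y\wedge b)=\psi(b)\E^ye^{-\rho\tau_b}$
for every $y\in D$. Hence, by the strong Markov property,
\[
\E^x e^{-\rho\tau}\psi(X_\tau\wedge b)\one_{\{\tau<\infty\}}
=\psi(b)\,\E^x\exp\bigl(-\rho\inf\{t\ge\tau:X_t\ge b\}\bigr).
\]
The right side is nonincreasing in $\tau$. The left side becomes
$\E^xM_\tau$ on taking $b=r$ if $r\in D$, and on letting $b\uparrow r$
otherwise (monotone convergence). Now compare the times $0\le\sigma\le\tau$.
\end{proof}

\section{Optimality of threshold strategies}

\subsection{Exit from $l$-intervals}

In the terminology of \cite{AS}, $\tau_p$ is the exit time from the
$l$-interval $\{x\in D:x<p\}$. We call it \emph{optimal} over a class of
stopping times if it maximizes $\E^xZ_\tau$ over that class for every
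$x\in\I$. With $h=g/\psi$ on $\I$, formula \eqref{psi} gives
\begin{equation}\label{value}
\E^xZ_{\tau_q}=h(x\vee q)\,\psi(x),\qquad x,q\in\I.
\end{equation}
The first criterion \cite[Theorem~2]{AS} is read off from this formula, as
it is in \cite{AS13,AS}.

\begin{theorem}\label{th}
Let $p\in\I$. The time $\tau_p$ is optimal over the threshold times
$\{\tau_q:q\in\I\}$ if and only if $h\le h(p)$ on $(l,p)$ and $h$ is
nonincreasing on $[p,r)$.
\end{theorem}

\begin{proof}
By \eqref{value}, optimality means that $h(y)\le h(x\vee p)$ whenever
$x\le y$ in $\I$. The inequalities with $x\le p$ say that $h\le h(p)$ on
$\I$. Those with $x\ge p$ say that $h$ is nonincreasing on $[p,r)$.
\end{proof}

We turn to the main result, \cite[Theorem~3]{AS}.

\begin{theorem}\label{main}
Let $p\in\I$, and let $\tau_p$ be optimal over the threshold times. Then
$\tau_p$ is optimal over all stopping times, that is,
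\[
U(x)=\begin{cases}h(p)\psi(x),& l<x<p,\\ g(x),& p\le x<r,\end{cases}
\]
if and only if
\begin{itemize}
\item[\rm(i)] $\E^xZ_{\tau\wedge T_p}\le g(x)$ for all $x\in(p,r)$ and all
stopping times $\tau$, and
\item[\rm(ii)] $g(l)\le h(p)\psi(l)$ in case $l$ is accessible.
\end{itemize}
\end{theorem}

Condition (i) is the $\rho$-excessivity of $g$ for the process absorbed at
$p$, with initial points taken in $\I$ as elsewhere. In \cite{AS} it is also
assumed that $g'(p+0)$ exists and that $g\ge0$ above $p$; we need neither
assumption. Condition (ii) is discussed in Section~4.

The following lemma serves only to handle accessible endpoints, and can be
skipped when $D=\I$. A similar comparison with a two-sided exit time occurs
in \cite[Lemma~3.1]{K}.

\begin{lemma}\label{end}
Let $p\in\I$, let $z\in D$ be an endpoint, and let $x$ lie strictly between
$z$ and $p$. If $\E^xZ_{T_z\wedge T_p}\le h(p)\psi(x)$, then
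$g(z)\le h(p)\psi(z)$.
\end{lemma}

\begin{proof}
Put $S=T_z\wedge T_p$ and $b=z\vee p$. Since $S\le T_b$, formula
\eqref{psi} and the strong Markov property give
$\E^xM_S=\psi(b)\E^xe^{-\rho T_b}=\psi(x)$. As $g(p)=h(p)\psi(p)$,
\[
0\ge\E^x\bigl(Z_S-h(p)M_S\bigr)=\alpha\,\bigl(g(z)-h(p)\psi(z)\bigr),
\qquad \alpha=\E^xe^{-\rho T_z}\one_{\{T_z<T_p\}}.
\]
It remains to see that $\alpha>0$. Let $k(y)=\E^ye^{-\rho T_z}$. Then
$k(p)=k(x)\,\E^pe^{-\rho T_x}<k(x)$, while splitting according to which of
$z$ and $p$ is reached first gives $k(x)\le\alpha+k(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $c=h(p)$ and $T=T_p$. By Theorem~\ref{th},
\begin{equation}\label{major}
g\le c\psi\ \text{ on }\I,\qquad g(p)=c\psi(p).
\end{equation}
In particular $g\le|c|\psi+\mathrm{const}$ on $D$, so by Lemma~\ref{super}
every $\E^xZ_\tau$ exists in $[-\infty,\infty)$.

\emph{Necessity.} For $x\in(p,r)$ we have
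$\E^xZ_{\tau\wedge T}\le U(x)=g(x)$, which is (i). If $l\in D$, then
$\E^xZ_{T_l\wedge T}\le U(x)=c\psi(x)$ for $x\in(l,p)$, and
Lemma~\ref{end} gives (ii).

\emph{Sufficiency.} We first note that $c\ge0$ and that \eqref{major}
extends to $D$. Take $y\in(p,r)$. Condition (i) with $\tau=\infty$ gives
$c\psi(p)\E^ye^{-\rho T}\le g(y)\le c\psi(y)$. Since
$\psi(p)\E^ye^{-\rho T}<\psi(y)$, this forces $c\ge0$. If $r\in D$, then
(i) gives $\E^yZ_{T_r\wedge T}\le g(y)\le c\psi(y)$, so $g(r)\le c\psi(r)$
by Lemma~\ref{end}. If $l\in D$, the bound at $l$ is (ii).

Now let $\tau$ be any stopping time. We have $cM_\tau-Z_\tau\ge0$ and
$cM_T-Z_T=0$. For $x\le p$, Lemma~\ref{super} yields
\[
\E^xZ_\tau\le c\,\E^xM_\tau\le c\psi(x).
\]
For $x>p$ we use the pathwise inequality
\begin{equation}\label{key}
cM_{\tau\wedge T}-Z_{\tau\wedge T}\;\le\;cM_\tau-Z_\tau .
\end{equation}
Its two sides coincide if $\tau\le T$, and its left side is zero if
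$\tau>T$. Taking expectations and applying Lemma~\ref{super} and (i), we get
\[
\E^xZ_\tau\le\E^xZ_{\tau\wedge T}
+c\,\bigl(\E^xM_\tau-\E^xM_{\tau\wedge T}\bigr)
\le\E^xZ_{\tau\wedge T}\le g(x).
\]
By \eqref{value}, $\tau_p$ attains the bound in both cases.
\end{proof}

\begin{remark}
Optimality over threshold times entered only through \eqref{major}. Hence,
for any $p\in\I$, the time $\tau_p$ is optimal over all stopping times if
and only if $p$ maximizes $h$ on $\I$ and (i), (ii) hold. The monotonicity
of $h$ on $[p,r)$ then follows from Theorem~\ref{th}, and $g=U\ge0$ there
because $\tau=\infty$ is allowed.
\end{remark}

\subsection{Exit from $r$-intervals}

Let $\tau_p^-=\inf\{t\ge0:X_t\le p\}$. Put $\varphi(x)=\tilde\psi(-x)$,
where $\tilde\psi$ is the function of Section~2 for the process $-X$; this
is the decreasing fundamental solution for $X$. Applying Theorems~\ref{th}
and~\ref{main} to $-X$ and the payoff $g(-\,\cdot\,)$ gives the counterparts
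of \cite[Theorems 2$'$ and 3$'$]{AS}.

\begin{theoremr}
Let $p\in\I$. The time $\tau_p^-$ is optimal over $\{\tau_q^-:q\in\I\}$ if
and only if $g/\varphi\le g(p)/\varphi(p)$ on $(p,r)$ and $g/\varphi$ is
nondecreasing on $(l,p]$. When this holds, $\tau_p^-$ is optimal over all
stopping times if and only if
\begin{itemize}
\item[\rm(i$'$)] $\E^xZ_{\tau\wedge T_p}\le g(x)$ for all $x\in(l,p)$ and
all stopping times $\tau$, and
\item[\rm(ii$'$)] $g(r)\le g(p)\varphi(r)/\varphi(p)$ in case $r$ is
accessible.
\end{itemize}
\end{theoremr}

\section{The condition at the left endpoint}

Condition (ii) is absent from the statement of \cite[Theorem~3]{AS}. The
proof given there uses it at the step where the pasted function is taken to
majorize $g$ at every state of the process. The condition is void when $l$
is inaccessible. It is also automatic when $g$ is continuous, or just lower
semicontinuous, at $l$: let $x\downarrow l$ in \eqref{major} and use the
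standard fact that $\psi$ is continuous on $D$ \cite[Ch.~II]{BS}.

Since we have proved that (ii) is necessary for optimality,
Theorem~\ref{main} covers every case in which the criterion without (ii) is
true. That criterion can indeed fail.

\begin{example}
Let $X$ be Brownian motion on $[0,\infty)$ absorbed at $0$, and let
$\rho=1/2$, so that $\psi(x)=\sinh x$. Put $g(x)=\sinh x$ for $x>0$ and
$g(0)=1$, and take any $p>0$. Since $h\equiv1$, the time $\tau_p$ is optimal
over the threshold times. The payoff is positive and smooth on $(0,\infty)$,
and (i) holds by Lemma~\ref{super}. Nevertheless,
\[
\E^xZ_{T_0}=e^{-x}>\sinh x=\E^xZ_{\tau_p}
\qquad\text{for } 0<x<\tfrac12\ln3,
\]
so $\tau_p$ is not optimal over all stopping times.
\end{example}

\end{document}
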